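Claude

*Autonomous unpublished manuscript*

UDC 519.217

# ON THE ABSOLUTE CONTINUITY OF LIMITING DISTRIBUTIONS IN LINEAR STOCHASTIC MODELS OF LEARNING

**Abstract.** The behavior of a Bush–Mosteller learner in a stationary environment is a Markov chain. We show that an ergodic stationary distribution of this chain is absolutely continuous if a certain entropy $\kappa$ exceeds the contraction exponent $\chi$, and singular if $\kappa<\chi$. This is proved for two classes of models. In the first there are one stimulus and two reactions, the limit points are arbitrary, and the vector of $q$ learning rates lies outside a set of Hausdorff dimension at most $q-1$. In the second the numbers of stimuli and reactions are arbitrary, the limit points are algebraic, and a common rate lies outside a set of dimension zero. The exceptional sets do not depend on the environment, and no transversality is assumed. In the first class, when different operators have different limit points, the case $\kappa=\chi$ is shown to be singular.

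---

A subject in a learning experiment is shown a stimulus, answers with a reaction, and receives a reinforcement. The three together make up an event $\omega$. The subject's behavior is the matrix of probabilities of the reactions given the stimuli. In a stationary environment the probability of an event is a constant multiple of one entry of this matrix. In the Bush–Mosteller model (MBM) each event moves the behavior a fixed fraction of the way toward a limit point [1].

Usachev [2] gave conditions under which the behavior has a limiting distribution $\mu$. He also obtained $\mu$ as the weak limit of the distributions produced by automata that remember the last $k$ events. These approximations are atomic and leave open whether $\mu$ has a density. That question, which goes back to Karlin [3], is the subject of this paper.

We work under three assumptions.

a) The behaviors form a compact convex set $X\subset\mathbb R^d$ with nonempty interior, and the events form a finite set $\Omega$. At trial $t$ the event $\omega_t=\omega$ occurs with probability $p_\omega(\xi(t-1))$, and the behavior becomes $\xi(t)=\varphi_\omega(\xi(t-1))$.

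b) The operators are
$$\varphi_\omega(x)=a_\omega x+(1-a_\omega)b_\omega,\qquad b_\omega\in X .$$
The learning rates are monomials $a_\omega=\theta^{k_\omega}$ in a parameter $\theta\in(0,1)^q$, with $k_\omega\in\mathbb Z_+^q\setminus\{0\}$. The main cases are a common rate and freely varying rates.

c) The functions $p_\omega$ have a modulus of continuity $m(r)$ with $\int_0^1m(r)\,dr/r<\infty$. They are allowed to vanish.

In an MBM the $p_\omega$ are affine, and the coordinates are the entries of the behavior with one reaction deleted. One stimulus and two reactions give $d=1$.

Throughout, $\mu$ is an ergodic (that is, extreme) stationary distribution, for example the limiting distribution of [2]. We take $(\omega_t,\xi(t))_{t\in\mathbb Z}$ to be the corresponding stationary ergodic process. Logarithms are binary and $H$ is Shannon entropy. For a linear subspace $V$, let $\pi_V$ be the orthogonal projection onto $V^\perp$. A homothety $\Phi$ induces a homothety $\Phi^V$ of $\mathbb R^d/V$. With $\Phi_n=\varphi_{\omega_n}\circ\dots\circ\varphi_{\omega_1}$, put
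$$\chi=\mathbf E\log\frac1{a_{\omega_1}},\qquad h(V)=\lim_{n\to\infty}\frac{H(\Phi_n^V)}n,\qquad \kappa=\inf_{V\ne\mathbb R^d}\frac{h(V)}{\operatorname{codim}V}.$$
The limit exists by subadditivity.

Our main result is Theorem 6. Suppose that $d=1$, or that $q=1$ and the limit points are algebraic. Then, for $\theta$ outside one set of Hausdorff dimension at most $q-1$ and in all environments at once, $\mu$ is absolutely continuous if $\kappa>\chi$ and singular if $\kappa<\chi$.

For constant $p_\omega$ the distribution $\mu$ is self-similar, and its simplest instance is the Bernoulli convolution [4, 5]. On the line, absolute continuity at typical rates was obtained from Hochman's theorem [6] in [7, 8] for a common rate, and in [9, 10] for unequal rates and fixed probabilities. The preprints [11, 12] treat Bernoulli convolutions at rational and algebraic rates. These works use the independence of the events, which is lost once the subject's reactions influence them. For dependent events on the line the dimension of $\mu$ is known under exponential separation [13]. Absolute continuity up to the entropy threshold was known under a transversality condition [14, 15]. For two operators with a common rate, this confines the result to almost every rate below $0.668\ldots$, for each fixed environment.

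We restore independence by cutting the history at regeneration times. Exchanging adjacent pieces then splits off an exact convolution factor, and the scheme of [7] becomes available: one factor has full dimension and the other has Fourier decay.

For a word $u=u_1\dots u_n$ write $\varphi_u=\varphi_{u_1}\circ\dots\circ\varphi_{u_n}$. Histories are written with the latest event first. The points $\varphi_u(0)$ are uniformly bounded, and $\xi(t)=\lim_n\varphi_{\omega_t\dots\omega_{t-n}}(0)$. The letters $C,c$ denote positive constants that may change from line to line.

We write $H(Z;t)$ for the entropy of the cell containing $Z$ in the grid of side $2^{-t}$ (the cell of level $t$), and use the same notation for a law. This entropy changes by $O(1)$ if the grid is moved or $Z$ is perturbed by $O(2^{-t})$. Also $|H(Z;t)-H(Z;t')|\le d|t-t'|+O(1)$.

**Theorem 1.** *There are independent identically distributed nonempty words $W_1,W_2,\dots$ of finite mean length $\tau$ such that the maps $\psi_j=\varphi_{W_j}$ have the following properties.*

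1) *$\mu$ is a countable mixture of images $\varphi_u\mu_0$, where $\mu_0$ is the law of $\lim_n\psi_1\circ\dots\circ\psi_n(0)$.*
2) *The logarithm of the contraction ratio of $\psi_1$ has mean $-\tau\chi$.*
3) *$H((\psi_1\circ\dots\circ\psi_n)^V)\ge n\tau h(V)$ for all $n$ and $V$.*

*Proof.* We use a random depth of memory, as in [16, 17]. Put $g_\omega(u)=\min_{x\in X}p_\omega(\varphi_u(x))$. As $k\to\infty$, the numbers $g_\omega(\omega_{t-1}\dots\omega_{t-k})$ increase to $p_\omega(\xi(t-1))$. By c), $1-\sum_\omega g_\omega(u)\le\delta_{|u|}$ for a summable sequence $\delta_k$.

Using independent uniform variables, attach to each trial an integer $\Lambda_t\ge0$ whose distribution function, given the events, is $g_{\omega_t}(\omega_{t-1}\dots\omega_{t-k})/p_{\omega_t}(\xi(t-1))$. The process $(\omega_t,\Lambda_t)$ is stationary and ergodic. If $\mathcal F_t$ is its past, then
$$\mathbf P(\omega_t=\omega,\ \Lambda_t\le k\mid\mathcal F_{t-1})=g_\omega(\omega_{t-1}\dots\omega_{t-k}).\tag{1}$$

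Choose $L$ with $\sum_{k\ge L}\delta_k\le1/2$, and a word $z$ of length $L$ that has positive probability. Call $t$ a *cut* if $\omega_t\dots\omega_{t-L+1}=z$ and $\Lambda_{t+i}\le L+i-1$ for all $i\ge1$.

Suppose $z$ has just occurred at time $t$. By (1), the conditional probability of any finite continuation obeying these inequalities depends only on that continuation. So the law of the future given $\mathcal F_t$, restricted to the event that $t$ is a cut, is one fixed measure. Its mass is at least $1/2$.

If $t$ is a cut, the inequalities required after time $t$ of any earlier cut hold automatically. The earlier cuts are therefore determined by $\mathcal F_t$, and the later ones by the continuation. Thus, given a cut at $0$, the words between consecutive cuts form a stationary sequence whose past is independent of its future. They are independent and identically distributed. Let $W_1,W_2,\dots$ be these words, going backward from $0$.

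Kac's formula gives $\tau<\infty$ and 2). Conditioning on the last cut $t\le0$ and on the word $u$ that follows it gives 1).

For 3), let $t_0<t_1<\dots$ be the nonnegative cuts and $N=\lfloor n\tau\rfloor$. The composition of the operators between $t_0$ and $t_n$ has the law of $\psi_1\circ\dots\circ\psi_n$. To recover $\Phi_N$ from it, it suffices to know the word up to time $\min(t_0,N)$ and, if $t_0\le N$, the sign of $t_n-N$ and the word between $N$ and $t_n$. These words have mean length $o(n)$, and hence entropy $o(n)$. So
$$H(\Phi_N^V)\le H((\psi_1\circ\dots\circ\psi_n)^V)+o(n).$$
The entropies on the right are subadditive in $n$, which gives 3). ∎

**Theorem 2.** *The distribution $\mu$ is either absolutely continuous or singular. If $\kappa<\chi$, it is singular.*

*Proof.* One trial maps the absolutely continuous part of $\mu$ to an absolutely continuous measure of the same mass that is dominated by $\mu$. That part is therefore stationary, and by ergodicity it is $0$ or $\mu$.

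If $\kappa<\chi$, choose $V$ and $\chi'<\chi$ with $h(V)<\chi'\operatorname{codim}V$. With probability tending to one, $|\xi(n)-\Phi_n(0)|\le2^{-n\chi'}$. Hence $H(\pi_V\mu;n\chi')\le nh(V)+o(n)$. For absolutely continuous $\mu$ the left side would be $n\chi'\operatorname{codim}V+o(n)$. ∎

For the opposite direction we need two arithmetic conditions, neither of which involves the probabilities. Write $|D|$ for the sum of the coordinates of $D\in\mathbb Z_+^q$. Call a sequence $D_1,D_2,\dots$ in $\mathbb Z_+^q$ *$M$-regular* if all $|D_j|\ge M$ and
$$\lim_{B\to\infty}\limsup_{n\to\infty}\frac1n\sum_{j\le n}|D_j|\,\mathbf 1\{|D_j|>B\}=0 .$$

**(F)** There is an $M$ such that, for every $M$-regular sequence and some $\gamma>0$ depending on the sequence,
$$\prod_{j\ge0}\left|\cos\left(\pi y\,\theta^{D_1+\dots+D_j}\right)\right|=O(y^{-\gamma}),\qquad y\to\infty .$$

**(S)** For all large $n$ and every subspace $V$, the vectors $\varphi_u(0)-\varphi_v(0)$ with $|u|,|v|\le n$ that lie within $2^{-n\log^2n}$ of $V$ span a space of dimension at most $\dim V$.

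Suppose now that $\kappa=(1+5\varepsilon)\chi$ with $\varepsilon>0$. We represent $\mu_0$ as a mixture of convolutions.

The fixed points of the possible values of $\psi_1$ do not lie in a translate of a proper subspace $V$. Otherwise $(\psi_1\circ\dots\circ\psi_n)^V$ would be determined by the exponent vector of its ratio. That vector has entropy $O(\log n)$, contrary to Theorem 1. Choose possible values $u_0,\dots,u_d$ of $W_1$ whose maps have affinely independent fixed points $c_0,\dots,c_d$. If their ratios are $\alpha_0,\dots,\alpha_d$, then
$$\varphi_{u_i}\circ\varphi_{u_0}-\varphi_{u_0}\circ\varphi_{u_i}\equiv(1-\alpha_0)(1-\alpha_i)(c_i-c_0).\tag{2}$$

Divide $W_1,W_2,\dots$ into consecutive groups of $M\ge2d$ words. Let $\Psi_j$ be the map of the $j$-th group and $\theta^{N_j}$ its ratio. Put $f_j=1$ if, for each $i=1,\dots,d$, the words in places $2i-1$ and $2i$ of the group are $u_0$ and $u_i$ in either order. Put $f_j=0$ otherwise.

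Let $Y_j$ be the value $\Psi_j(0)$, computed when $f_j=1$ with all these pairs put in the order $u_0,u_i$. The two orders of a pair are equally likely, so by (2)
$$\Psi_j(x)=\theta^{N_j}x+Y_j+f_j\sum_{i=1}^d\zeta_{ji}e_i .$$
Here $e_1,\dots,e_d$ is a fixed basis, and the $\zeta_{ji}\in\{0,1\}$ are independent fair coins, independent of all the $(f_j,N_j,Y_j)$. When $f_j=0$ they are dummy variables.

Call $\sigma_j=(f_j,N_j)$ the *type* of the group. As in [9], we condition on the sequence of types $\sigma=(\sigma_j)$. Put
$$r_n=\theta^{N_1+\dots+N_n}=2^{-S_n},\qquad \lambda=\mathbf ES_1=M\tau\chi,\qquad Z_n=\sum_{j\le n}r_{j-1}Y_j,\qquad Z=\lim Z_n .$$
Let $\nu_\sigma$ and $\nu'_\sigma$ be the conditional laws of $Z$ and of $\sum_{j,i}r_{j-1}f_j\zeta_{ji}e_i$. Then
$$\mu_0=\mathbf E(\nu_\sigma*\nu'_\sigma).\tag{3}$$

The map $(\Psi_1\circ\dots\circ\Psi_n)^V$ is determined by $\pi_VZ_n$, by $n$ types and by $nd$ coins. One type has entropy $O(\log M)$. By Theorem 1, every sufficiently large $M$ therefore satisfies
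$$H(\pi_VZ_n\mid\sigma)\ge(1+4\varepsilon)\lambda n\operatorname{codim}V\qquad\text{for all }n,\ V.\tag{4}$$

This is more entropy than fits at the scale $r_n$. We shall turn the surplus into fair coins at much finer scales. The use of two-point components comes from Varjú [18], and their accumulation over disjoint blocks from [19, 20]. The passage to quotient spaces follows an idea of Hochman [21].

Let $F$ be a finitely supported law on $\mathbb R^k$. Denote by $w_\ell(F)$ the largest mass of a symmetric measure on the pairs with $2^{-\ell-1}<|x-x'|_\infty\le2^{-\ell}$ whose marginal is at most $F$. Such a marginal is a mixture of fair two-point laws.

**Lemma.** *For integers $0\le\ell'<\ell''$ and $0<\delta\le1/2$, with $C$ depending only on $k$,*
$$H(F;\ell'')-H(F;\ell')\le C\log\frac1\delta\,\Big(1+\sum_{\ell'\le\ell<\ell''}w_\ell(F)\Big)+2\delta\ell'' .$$

*Proof.* Translate all the dyadic grids by one uniform vector in $[0,1]^k$. Draw a cell of level $\ell$ according to $F$, and draw $x,x'$ independently from $F$ conditioned on that cell. Let $m_\ell$ be the probability that they fall in different cells of level $\ell+1$. It is at least the probability that $x$ misses the heaviest subcell.

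Compare the distribution of the subcell with the weights $1-\delta$ on the heaviest subcell and $2^{-k}\delta$ on each other one. Gibbs' inequality bounds the mean increase of entropy from level $\ell$ to level $\ell+1$ by $m_\ell\log(2^k/\delta)+2\delta$.

Suppose $x,x'$ are separated and their distance lies in $(2^{-j-1},2^{-j}]$, where $j\ge\ell$. Then $x$ is within $2^{-j}$ of the boundary of its subcell. Since $x$ is independent of the translation, this part of the law of $(x,x')$ is a symmetric measure with marginal at most $C2^{\ell-j}F$. Hence $m_\ell\le C\sum_{j\ge\ell}2^{\ell-j}w_j(F)$. Sum over $\ell$, using $w_j\le1$ for $j\ge\ell''$. ∎

**Theorem 3.** *If (S) and (4) hold, then $H(Z;T\mid\sigma)/T\to d$ as $T\to\infty$.*

*Proof.* Put $A(V)=\liminf_T H(\pi_VZ;T\mid\sigma)/T$. It suffices to find, for each proper subspace $V$, a nonzero $e\in V^\perp$ such that
$$A(V)\ge1+A(V+\mathbb Re).\tag{5}$$
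Fix $V$, identify $V^\perp$ with $\mathbb R^k$, and let $F_n$ be the conditional law of $\pi_VZ_n$ given $\sigma$. Call the block of the first $n$ groups *short* if $S_n\le(1+\varepsilon)\lambda n$, and define shortness of any other $n$ consecutive groups in the same way.

*Step 1: there are many pairs.* Put $\ell'=\lceil(1+2\varepsilon)\lambda n\rceil$ and $\ell''=\lceil n\log^3n\rceil$. Given $\sigma$, each value of $Z_n$ has the form $\varphi_u(0)$ with $|u|\le CS_n$. By (S), for large $n$ there is a nonrandom subspace $V'$ of codimension at least $k$ such that, on short blocks, the cell of level $\ell''$ of $\pi_VZ_n$ determines $\pi_{V'}Z_n$.

Blocks that are not short contribute at most $C\,\mathbf E(S_n+1;\text{ not short})=o(n)$ to $H(\pi_{V'}Z_n\mid\sigma)$. Apply (4) to $V'$ and use $H(F_n;\ell')\le k\ell'+C$. For large $n$ this gives
$$\mathbf E\big(H(F_n;\ell'')-H(F_n;\ell');\text{ short}\big)\ge\varepsilon\lambda n .$$
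Write $w(n,\ell)=\mathbf E(w_\ell(F_n);\text{ short})$. The Lemma with $\delta=\log^{-4}n$ yields
$$\sum_{\ell'\le\ell<\ell''}w(n,\ell)\ge\frac{cn}{\log\log n}.$$

Keep only the $\ell$ in one residue class modulo $\ell'$, chosen so that their sum is at least $c/\log\log n$. Do this for $n=2^{i^2}$ and all large $i$. List the resulting pairs as $(n_j,\ell_j)$, with $\ell_j$ increasing. The series $\sum1/\log i$ diverges, and the value of $\ell''$ for one $n$ is negligible compared with the next $n$. Hence
$$\sum_jw(n_j,\ell_j)=\infty,\qquad \ell_j-\ell_{j-1}-(1+\varepsilon)\lambda n_j\to\infty .\tag{6}$$

For each $j$ and each short sequence of $n_j$ types, fix a measure on pairs that attains $w_{\ell_j}(F_{n_j})$. Push it forward by $(x,x')\mapsto2^{\ell_j}(x-x')$, average over the types, and sum over $j$. The result is an infinite measure on the compact shell $\{1/2\le|x|_\infty\le1\}$. Let $e$ be a point of the shell all of whose neighborhoods have infinite mass.

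*Step 2: many pairs act at the same scale.* Let $i(t)$ be the first index with $S_i\ge t$. The increments of $S$ have finite mean and are at least some $c_0>0$. So for all $t>0$,
$$\mathbf P(S_{i(t)}>t+B)\le\sum_{l\ge0}\mathbf P(S_1>B+lc_0).$$
Fix $\eta>0$ and choose $B$ so that the right side is at most $\eta$. Then fix an integer $m$, and after it a large integer $K$.

Retain only the pairs whose normalized difference is within $1/K$ of $e$ or $-e$. Let $w'_j$ be what remains of $w(n_j,\ell_j)$. By (6) and the choice of $e$, there is a finite set $J$ of indices such that
$$\ell_{j-1}\ge m,\quad \ell_j-\ell_{j-1}>(1+\varepsilon)\lambda n_j+B\quad(j\in J),\qquad w'=\sum_{j\in J}w'_j\ge\max(4K^2,16/\eta).$$

Let $T>\max_J\ell_j$ be an integer, and put $t_j=T-\ell_j$. The $j$-th block consists of the $n_j$ groups that follow $i(t_j)$. Call it *open* if $S_{i(t_j)}\le t_j+B$. A block that is open and short ends before $i(t_{j-1})$. Such blocks are therefore disjoint and precede $i(T-m)$.

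Given $\sigma$, their contributions to $\pi_VZ$ are independent of each other and of the remaining summands. Generate each contribution by first deciding whether it comes from a retained pair. If it does, call the block a *success*, choose the pair, and toss a fair coin between its two points.

Examine the blocks in order of increasing $t_j$. Given the types up to the stopping time $i(t_j)$ and the earlier successes, block $j$ succeeds with probability $w'_j\mathbf 1\{j\text{ open}\}$. By Markov's inequality, these probabilities sum to at least $w'/2$ outside an event of probability $2\eta$. The number of successes differs from their sum by a martingale of variance at most $w'$. So with probability at least $1-3\eta$ there are at least $K^2$ successes.

*Step 3: the pairs fill the direction $e$.* The two values contributed by a success differ by $\pm2^{-T}g_j(e+O(1/K))$, where $2^{-B}\le g_j\le1$. Among $K^2$ successes there are $K$ whose factors $g_j$ are within $1/K$ of one number $g\in[2^{-B},1]$.

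Condition on $\sigma$ and on everything generated up to the index $i=i(T-m)$ except these $K$ coins. Then
$$\pi_VZ=\text{const}+2^{-T}gUe+r_i\pi_VZ'+O(2^{-T}).\tag{7}$$
Here $U$ is binomial with parameters $K$ and $1/2$. The variable $Z'$ is independent of $U$ and has law $\nu_{\sigma'}$, where $\sigma'$ is the sequence of types after $i$. This sequence has the same distribution as $\sigma$.

The difference $H(\,\cdot\,;T)-H(\,\cdot\,;T-m)$ is a conditional entropy. It is nonnegative, and conditioning can only lower its mean. Dropping the last term of (7) changes it by $O(1)$.

By unimodality, the law of $U$ dominates a mixture of uniform laws on $L=\lceil2^m/g\rceil$ consecutive integers, of total mass at least $1-2L\max_l\mathbf P(U=l)$. We take $K$ so large, given $m$ and $B$, that this mass exceeds $1-\eta$.

When $U$ is uniform in this way, the variable (7) has a range of diameter $O(2^{m-T})$, so its entropy at level $T-m$ is $O(1)$. Its projection along $e$ depends only on $Z'$. Given $Z'$, each cell of level $T$ has probability $O(2^{-m})$. Its entropy at level $T$ is therefore at least
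$$m+H(r_i\pi_{V+\mathbb Re}Z';T)-C .$$
Outside an event of probability $\eta$ we have $r_i\ge2^{m-T-B}$. The last expression is then at least $m+H(\pi_{V+\mathbb Re}\nu_{\sigma'};m)-dB-C$.

Averaging, we obtain for all large $T$
$$H(\pi_VZ;T\mid\sigma)-H(\pi_VZ;T-m\mid\sigma)\ge m+H(\pi_{V+\mathbb Re}Z;m\mid\sigma)-5\eta dm-dB-C,$$
where $C$ does not depend on $m$. Sum over $T$ in steps of $m$. Letting $m\to\infty$ and then $\eta\to0$ gives (5). ∎

**Theorem 4.** *If (F) and (S) hold and $\kappa>\chi$, then $\mu$ is absolutely continuous.*

*Proof.* Take $M$ large enough for both (F) and (4). The exponent vectors of the scales $r_{j-1}$ with $f_j=1$ have independent identically distributed increments, of finite mean and of size at least $M$. These increments almost surely form an $M$-regular sequence. Moreover,
$$|\widehat{\nu'_\sigma}(y)|=\prod_{j:\,f_j=1}\ \prod_{i\le d}|\cos(\pi r_{j-1}\langle y,e_i\rangle)|,\qquad\max_i|\langle y,e_i\rangle|\ge c|y| .$$
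So (F) gives, almost surely, $\widehat{\nu'_\sigma}(y)=O(|y|^{-\gamma})$ with $\gamma=\gamma(\sigma)>0$.

The rest follows [7, 8]. For $1<s\le2$ let
$$R_s(\nu;t)=-\frac1{s-1}\log\sum_I\nu(I)^s,$$
the sum being over the cells of level $t$. Splitting every atom of a partition into at most $C$ parts raises this Rényi entropy by an amount between $0$ and $\log C$.

Write $Z=Z_n+r_nZ'$, and let $\sigma'$ be the sequence of types after $n$. Given $\sigma$ and the cell of level $S_n$ of $Z_n$, the law of $Z$ is a mixture of translates of the law of $r_nZ'$. Also $|Z-Z_n|=O(r_n)$. Convexity of $x^s$ therefore gives
$$R_s(\nu_\sigma;S_{n+m})\ge R_s(\nu_\sigma;S_n)+R_s(\nu_{\sigma'};S_{n+m}-S_n)-C,$$
with $C$ independent of $s$. By the ergodic theorem along multiples of $m$, almost surely
$$\liminf_{T\to\infty}\frac{R_s(\nu_\sigma;T)}T\ge\frac{\mathbf ER_s(\nu_\sigma;S_m)-C}{\lambda m}.$$

As $s\downarrow1$, $R_s$ increases to the Shannon entropy. By Theorem 3 and the convergence $S_m/m\to\lambda$ in mean, the right side can be made arbitrarily close to $d$. Hence for almost every $\sigma$ there is an $s>1$ with $R_s(\nu_\sigma;T)\ge(d-\gamma)T$ for all large $T$.

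Take a Schwartz function $G$ whose Fourier transform is $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Put $G_T(x)=2^{dT}G(2^Tx)$, $\Delta_T=G_{T+1}-G_T$ and $s'=s/(s-1)$. The bound on $R_s$ gives
$$\|\nu_\sigma*G_{T+2}\|_s=O(2^{\gamma T/s'}).$$
Convolution with $\nu'_\sigma*\Delta_T$ has norm $O(1)$ on $L^1$ and $O(2^{-\gamma T})$ on $L^2$. By interpolation its norm on $L^s$ is $O(2^{-2\gamma T/s'})$. Since $\Delta_T=\Delta_T*G_{T+2}$,
$$\|\nu_\sigma*\nu'_\sigma*\Delta_T\|_s=O(2^{-\gamma T/s'}).$$
These norms are summable over the integers $T\ge0$, so $\nu_\sigma*\nu'_\sigma$ has a density. By (3) and Theorem 1, so does $\mu$. ∎

It remains to show that the two conditions are typical. Dimension means Hausdorff dimension.

**Theorem 5.** *Condition (F) holds for all $\theta$ outside a set of dimension at most $q-1$. For fixed $b_\omega$ and $k_\omega$, the same is true of (S) in each of the following cases:*

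*(A) $d=1$;*

*(B) $q=1$ and the points $b_\omega$ have algebraic coordinates.*

*Proof.* It suffices to treat $\theta$ in a compact cube in $(0,1)^q$. Constants may depend on the cube.

*Condition (F).* We use the Erdős–Kahane argument [4, 22], but count the sequences $(D_j)$ as well. This is what frees the exceptional set from the environment.

Fix a large $M$, and suppose that power decay fails at $\theta$ for some $M$-regular sequence. Write $\theta_i=2^{-s\beta_i}$ with $\sum\beta_i=1$. For large $y$ put $m=\lceil\log y\rceil$ and $y_j=y\theta^{D_1+\dots+D_j}$. Let $n$ be the last index with $y_n\ge2$. Then
$$\sum_{j\le n}|D_j|\le Cm,\qquad n\le Cm/M,$$
and regularity gives $m=O(n)$.

Let $I_j$ be a nearest integer to $y_j$. Put $\epsilon_j=|y_j-I_j|$ and $L_j=|D_{j+1}|+|D_{j+2}|$. For $0\le j\le n-2$,
$$y_j=y_{j+1}\,(y_{j+1}/y_{j+2})^{t_j(\beta)},\qquad t_j(\beta)=\frac{\langle\beta,D_{j+1}\rangle}{\langle\beta,D_{j+2}\rangle}.$$
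For $0<\rho<1/2$, take $\beta'$ within $\rho2^{-m}$ of $\beta$ from a fixed net of $C_\rho2^{(q-1)m}$ possible directions.

Consider the function $u(u/v)^t$ between the exact and the rounded arguments. There $t\le C|D_{j+1}|/|D_{j+2}|$ and $|\log(u/v)|\le C|D_{j+2}|$. So its derivatives in $u$ and $v$ are at most $2^{CL_j}$, and its derivative in $t$ is at most $2^{m+CL_j}$. Consequently
$$\left|I_j-I_{j+1}(I_{j+1}/I_{j+2})^{t_j(\beta')}\right|\le2^{C_1L_j}\max(\rho,\epsilon_j,\epsilon_{j+1},\epsilon_{j+2}),\tag{8}$$
where $C_1$ depends only on the cube.

By regularity, choose an integer $B$ with $\limsup_n n^{-1}\sum_{j\le n}L_j\mathbf 1\{L_j>B\}<1$. Put $\rho=2^{-C_1B}/3$. Call $j$ *bad* if $L_j>B$ or one of $\epsilon_j,\epsilon_{j+1},\epsilon_{j+2}$ exceeds $\rho$.

Since power decay fails, there is a sequence $y\to\infty$ along which only $o(n)$ of $\epsilon_0,\dots,\epsilon_n$ exceed $\rho$. For large $y$ in this sequence, regularity gives
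$$\sum_{j\text{ bad}}L_j\le n,\qquad I_n,\ I_{n-1}\le2^{m/M},\qquad|D_1|\le m/M .$$
By (8), $I_j$ is determined by $I_{j+1}$ and $I_{j+2}$ unless $j$ is bad. If $j$ is bad, it has at most $2^{C_1L_j+1}$ values.

There are at most $2^{Cm(\log M)/M}$ choices of $n$, of $D_1,\dots,D_n$ and of the bad set. So the data consisting of $\beta'$, the $D_j$ and the $I_j$ take at most
$$C_B\,2^{(q-1+C(\log M)/M)m}$$
values. Since $s=\log(y_0/y_1)/\langle\beta,D_1\rangle$, the data place $\theta$ in a ball of radius $C2^{-(1-C/M)m}$.

For some $B$, this happens for infinitely many $m$. Taking the union over $B$, we find that such $\theta$ form a set of dimension at most
$$\frac{q-1+C(\log M)/M}{1-C/M}.$$
A parameter violating (F) lies in this set for every $M$. Let $M\to\infty$.

*Condition (S), case (A).* As a polynomial in $\theta$,
$$\varphi_u(0)=\sum_{j=0}^{|u|}(b_{u_{j+1}}-b_{u_j})\,\theta^{k_{u_1}+\dots+k_{u_j}},\tag{9}$$
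with $b_{u_0}=b_{u_{|u|+1}}=0$. Each monomial divides the next.

Let $P$ be a nonzero difference of two such polynomials, with $|u|,|v|\le n$. Its monomials fall into two chains under divisibility, so
$$P=\theta^NP_1+\theta^{N'}P_2 .$$
Here $P_1,P_2$ have coefficients in a fixed finite set and $P_1(0)\ne0$. Either $P_2=0$, or $P_2(0)\ne0$ and $N_i\neq N'_i$ for some $i$. In the first case put $Q=P_1=\theta^{-N}P$. In the second, with $P_0=\theta^NP_1$, put
$$Q=P_1P_2+\frac{\theta_i(P_1\partial_iP_2-P_2\partial_iP_1)}{N'_i-N_i}=\frac{\theta_i(P_0\partial_iP-P\partial_iP_0)}{(N'_i-N_i)\,\theta^{N+N'}} .$$

The polynomials $Q$ are locally uniformly bounded in the unit polydisc, and $|Q(0)|\ge c$. By Montel's theorem there is an $l$ such that, at each point of the cube, each $Q$ has a derivative of order less than $l$ and of modulus at least $1/l$. Otherwise a nonzero limit function would vanish to infinite order at some point.

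Let $m_j$ be the largest modulus at $\theta$ of the derivatives of $P$ of order at most $j$. Leibniz's rule gives $2^{-Cn}\le m_l\le C$.

Suppose that $m_0=|P(\theta)|\le2^{-n\log^2n}$ and $n$ is large. Then $m_j\le m_{j+1}^22^{-n\log n}$ for some $j<l$, since otherwise $m_0\ge2^{-Cn\log n}$. For the largest such $j$ we have $m_{j+1}>m_j$. So some derivative $P^*$ of $P$ of order $j$ has $|P^*(\theta)|\le m_j$ and a first partial derivative of modulus $m_{j+1}$. The second derivatives of $P^*$ are bounded. Hence $P^*$ has a real zero at distance at most
$$2m_j/m_{j+1}\le\rho_n:=C2^{-n\log n}$$
from $\theta$.

By [23], in a fixed ball the $\rho$-neighborhood of the real zero set of a nonzero polynomial of degree $D\le1/\rho$ has volume $O(D\rho)$. There are $2^{O(n)}$ polynomials $P^*$, each of degree $O(n)$. So the points $\theta$ in question are covered by $2^{O(n)}\rho_n^{1-q}$ balls of radius $\rho_n$. Those that occur for infinitely many $n$ form a set of dimension at most $q-1$, and (S) holds off this set.

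*Condition (S), case (B).* We pass to determinants (compare [24]). Let $P$ be a minor of a matrix whose columns are vectors $\varphi_u(0)-\varphi_v(0)$ with $|u|,|v|\le n$. Suppose that $P$ is not the zero polynomial.

By (9), $P$ has degree $O(n)$. Its coefficients are integer combinations, with multipliers $O(n^d)$, of finitely many fixed algebraic numbers. By Liouville's inequality the nonzero coefficients have moduli between $n^{-C}$ and $n^C$. So $P(z)=z^jQ(z)$, where $|Q(0)|\ge n^{-C}$ and $|Q|\le n^C$ on the unit disc.

Fix a disc about $0$, of radius less than one, that contains our interval of parameters in its interior. By Jensen's formula $Q$ has $O(\log n)$ zeros $z_i$ in this disc. Divide $Q$ by their Blaschke factors and apply Harnack's inequality to the logarithm of the modulus of the quotient. On the interval this gives
$$|P(\theta)|\ge2^{-Cn}\prod_i\frac{|\theta-z_i|}2 .$$
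Thus $|P(\theta)|\le C2^{-n\log^2n}$ forces $\theta$ to lie within $2^{-cn\log n}$ of some $z_i$. There are $2^{O(n)}$ minors, so the $\theta$ for which this happens infinitely often form a set of dimension zero.

Take $\theta$ outside this set and $n$ large. If $\dim V+1$ of our vectors lie within $2^{-n\log^2n}$ of $V$, all their minors of order $\dim V+1$ are $O(2^{-n\log^2n})$. These minors must vanish, so the vectors are dependent. This is (S). ∎

We can now return to the MBM. Events with the same operator may be merged by adding their probabilities. Item 2) below therefore covers every MBM with $d=1$ and a common rate, as well as the model with two operators, two limit points and two rates.

**Theorem 6.** *Fix the limit points $b_\omega$ and the exponents $k_\omega$. Suppose that $d=1$, or that $q=1$ and the $b_\omega$ have algebraic coordinates. There is a set $E\subset(0,1)^q$ of dimension at most $q-1$ with the following property. For every $\theta\notin E$, all probabilities satisfying c) (in particular, every stationary environment of an MBM), and every ergodic stationary distribution $\mu$:*

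1) *$\mu$ is absolutely continuous if $\kappa>\chi$ and singular if $\kappa<\chi$.*

2) *Let $d=1$, let each $a_\omega$ be a coordinate of $\theta$, and let the $b_\omega$ be distinct. Let each $p_\omega$ be identically zero or positive Lebesgue almost everywhere, as it is in an MBM. Then $\mu$ is absolutely continuous if*
$$\int\sum_\omega p_\omega(x)\log\frac{a_\omega}{p_\omega(x)}\,d\mu(x)>0,\tag{10}$$
*and singular otherwise.*

3) *Let $q=1$, let all $a_\omega=\theta$, and let the $b_\omega$ be algebraic. Denote by $H_V(x)$ the entropy of $\pi_Vb_\omega$ when $\omega$ has the law $(p_\omega(x))$. Put*
$$\kappa_*=\min_V\frac1{\operatorname{codim}V}\int H_V\,d\mu,$$
*where $V$ runs over the finitely many proper subspaces spanned by differences of limit points, including $\{0\}$. Then $\kappa\ge\kappa_*$, with equality if the $p_\omega$ are constant. In particular, $\mu$ has a density if $\kappa_*>\log(1/\theta)$.*

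*Proof.* Item 1) follows from Theorems 2, 4 and 5.

For 2), take distinct words $u,v$ of equal length. The polynomial $\varphi_u(0)-\varphi_v(0)$ is nonzero, because at $\theta=(z,\dots,z)$ it equals $(1-z)\sum_j(b_{u_j}-b_{v_j})z^{j-1}$. Add the zero sets of these polynomials to $E$. Add also the hypersurfaces $\sum_{\omega\in\Omega'}a_\omega=1$ for $\Omega'\subset\Omega$.

Now $\Phi_n$ determines $\omega_1,\dots,\omega_n$. So $\kappa$ is the entropy rate of the events, and the integral in (10) equals $\kappa-\chi$. By 1) and Theorem 2, it remains to exclude a density $f$ when $\kappa=\chi$.

Suppose there is one. Stationarity gives $f=\sum_\omega f_\omega$, where $f_\omega=a_\omega^{-1}(p_\omega f)\circ\varphi_\omega^{-1}$. Hence
$$0\le\log\frac{f(\xi(t))}{f_{\omega_t}(\xi(t))}=\log\frac{a_{\omega_t}}{p_{\omega_t}(\xi(t-1))}+\log f(\xi(t))-\log f(\xi(t-1)).$$
The time average of the right side tends in probability to $\kappa-\chi=0$. By the ergodic theorem the nonnegative variable in the middle vanishes almost surely.

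So the sets $\{f_\omega>0\}$ partition $\{f>0\}$ up to null sets. For $p_\omega\not\equiv0$, the set $\{f_\omega>0\}$ agrees up to a null set with $\varphi_\omega\{f>0\}$. Comparing lengths gives $\sum_{p_\omega\not\equiv0}a_\omega=1$, which was excluded.

For 3), add the algebraic numbers to $E$. Given a proper subspace $V$, let $V_0$ be spanned by those vectors $\varphi_u(0)-\varphi_v(0)$ with $|u|=|v|$ that belong to $V$. Then $h(V_0)=h(V)$ and $k=\operatorname{codim}V_0\ge\operatorname{codim}V$.

There is a $k\times d$ polynomial matrix $L(z)$ with real algebraic coefficients and $\ker L(\theta)=V_0$. Choose it with the least sum of row degrees. The leading coefficient vectors of its rows are then independent, since a dependence would let us lower one degree. After multiplying the rows by powers of $z$, we may write $L(z)=\sum_{i\le D}L_iz^i$ with $L_D$ of rank $k$.

Since $\theta$ is transcendental, $\Phi_n^{V_0}$ determines the polynomial $L(z)\sum_{t=1}^nz^{n-t}b_{\omega_t}$. Its coefficient at $z^{D+n-t}$ is $L_Db_{\omega_t}$ plus a function of earlier events. The chain rule for entropy gives
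$$h(V_0)\ge\int H_{\ker L_D}\,d\mu\ge k\kappa_* .$$
For the second inequality, replace $\ker L_D$ by the span of the differences of limit points that it contains. This leaves the entropy unchanged and does not lower the codimension. Thus $\kappa\ge\kappa_*$.

Finally, $\Phi_n^V$ is a function of $\pi_Vb_{\omega_1},\dots,\pi_Vb_{\omega_n}$. For constant probabilities this gives $h(V)\le H_V$, and so $\kappa\le\kappa_*$. ∎

As an example, take the linear reward–penalty scheme with reward probabilities $\pi_1,\pi_2$. The behavior $x$ passes to $\theta x+1-\theta$ with probability $p(x)=\pi_1x+(1-\pi_2)(1-x)$, and otherwise to $\theta x$. For $\theta$ outside one set of dimension zero, and for all $\pi_1,\pi_2$ at once, $\mu$ has a density exactly when
$$\int H\big(p(x),1-p(x)\big)\,d\mu(x)>\log\frac1\theta .$$
Some exceptions are necessary here. For $\pi_1=\pi_2=1/2$ and $\theta=(\sqrt5-1)/2$ the inequality holds, but $\mu$ is singular [4].

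For three reactions, take a common transcendental rate, limit points at the vertices of the triangle of behaviors, and constant probabilities $p_1,p_2,p_3$. The computation in 3) gives
$$\kappa=\min\Big\{\tfrac12H(p_1,p_2,p_3),\ \min_iH(p_i,1-p_i)\Big\}.$$
Thus for $d\ge2$ it is not enough to compare the total entropy with $d\chi$.

Theorem 6 does not cover $d\ge2$ with several free rates or with non-algebraic limit points. In those cases Theorems 4 and 5 reduce the problem, for typical rates, to verifying (S). The case $\kappa=\chi$ is settled only in the setting of item 2), and the method does not exhibit any particular rate outside $E$.
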